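# Optimal deep ReLU expression rates for elliptic multiscale problems on polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constants, the size of the ReLU networks needed to approximate solutions of two-scale elliptic Dirichlet problems on a Lipschitz polytope in $\mathbb R^d$. For $L^2$ sources, accuracy $\delta$ in $H^1$ is reached with $O(\delta^{-d/2}+|\log\varepsilon|)$ nonzero weights, for all $\delta$ and all values of the scale parameter $\varepsilon$. Both terms are optimal, and the error contains no homogenization term. The result extends to every order of smoothness, to finitely many scales without separation, and to quasi-periodic coefficients without Diophantine conditions.

## 1. Introduction

Elliptic equations with oscillating coefficients are a natural test of the expressive power of deep neural networks (DNNs). If the coefficient varies on a length scale $\varepsilon$, the gradient of the solution has oscillations of order one on that scale. A standard finite element space needs about $\varepsilon^{-d}$ unknowns to resolve them, whereas a ReLU network can generate them with $O(|\log\varepsilon|)$ weights. We ask how many weights are needed to reach a prescribed accuracy $\delta$ in the energy norm.

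### 1.1. Previous Results

The closest result is due to Hoang and Schwab [11, Theorem 4.3], for coefficients $A(x,x/\varepsilon)$. They assume that the homogenized solution $u_0$ lies in $H^2(D)$ and that the corrector $u_1$ lies in $H^1(D;H^p_\#(Y))$, with $p\ge2+d/2$. They approximate $\nabla u^\varepsilon$ in $L^2(D)$ by the gradient of one network plus a second, vector-valued network, with

$$
\text{error } O(\delta+\varepsilon^{1/2}),\quad \text{depth } O(\log^2\delta+|\log\varepsilon|),\quad \text{size } O\big(\delta^{-d}+\delta^{-2/(2p-2-d)}|\log\varepsilon|\big). \tag{1.1}
$$

The term $\varepsilon^{1/2}$ is the error of the two-scale expansion, which neglects boundary layers. It does not decrease as the network grows.

Sparse grid, tensor and tensor network methods [10, 12, 25] likewise start from homogenized limits or expansions. The networks of [14] approximate coarse-scale surrogates of the operator. Expression rates that are uniform in a small parameter and have no such residual error are known for one-dimensional reaction–diffusion problems [17, 19].

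For smoothness classes without a small parameter, the bit extraction technique of [1, 2] doubles the classical approximation rate. See [20, 21, 24], and [23] for errors in Sobolev norms. Since $\|u^\varepsilon\|_{H^2}$ is in general at least of order $1/\varepsilon$, the corresponding rate for an $H^2$ ball would only give size $(\varepsilon\delta)^{-d/2}$.

### 1.2. Contributions

Let $f\in L^2(D)$, and let $A$ be Lipschitz in $x$ with values in a periodic Hölder space of order greater than one. These conditions are weaker than the conditions on the data in [11, Remark 4.4], and $D$ need not be convex. Theorem 4.3 gives a single network $\Phi\in H^1_0(D)$ with $\|u^\varepsilon-\Phi\|_{H^1(D)}\le\delta$ and

$$
\text{size } O(\delta^{-d/2}+|\log\varepsilon|).
$$

If the depth is restricted as in (1.1), the size is $O(\delta^{-d}|\log\delta|^{-3}+|\log\varepsilon|)$. For data of smoothness $s>0$ the size is $O(\delta^{-d/(2s)}+|\log\varepsilon|)$. This holds for coefficients $A(x,\Lambda x)$ with any frequency matrix $\Lambda$ whose entries are bounded by $1/\varepsilon$. Theorem 5.1 gives matching lower bounds.

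The main new ingredient is Proposition 2.4, which replaces the two-scale expansion. It locates the frequencies of the exact solution, including its boundary layers and its edge and corner singularities, uniformly in $\Lambda$. The second ingredient is a network construction in which only a bounded number of operations have a cost depending on $\varepsilon$.

Several tools are borrowed.

- Lifting to a torus of phases goes back to Kozlov [13], and was used for boundary layers in [5].
- Deducing frequency localization of an inverse operator from smoothness under a group action follows [3, 7].
- Iterated tangent cones are standard in the theory of corner domains [4].
- Lemma 4.1 is a known counting argument. Niu, Wang, Xu and Zhuge [16] use it to prove Lipschitz estimates for arbitrary $\Lambda$.
- Lemma 3.1 combines Siegel's encoding of integer vectors [21] with the multi-digit extraction of [1, 20].
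- The lower bounds adapt the VC-dimension method of [21, 24] and the counting of affine pieces in [22].

### 1.3. Structure of this paper

Section 2 states the problem and proves the frequency decomposition. Section 3 contains two network constructions. The main theorem is proved in Section 4, and its optimality in Section 5.

We write $\mathbb T=\mathbb R/\mathbb Z$. For a subspace $T\subset\mathbb R^d$, $P_T$ is the orthogonal projection onto $T$ and $B_T(\rho)$ is the closed ball of radius $\rho$ in $T$. The *spectrum* of a function is the support of its Fourier transform. Functions in $H^1_0$ are extended by zero.

## 2. Multiscale Model Elliptic Problem

### 2.1. Formulation

Let $D$ be a Lipschitz domain whose closure is a finite union of convex polytopes. After scaling we may assume $\overline D\subset(0,1)^d$. The fast variables form $n$ groups,
$y=(y_1,\dots,y_n)\in\mathbb T^{m_1}\times\dots\times\mathbb T^{m_n}=\mathbb T^m$.
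Given $\Lambda\in\mathbb R^{m\times d}$, let $u\in H^1_0(D)$ solve

$$
-\nabla\cdot(a\nabla u)=f\quad\text{in }D,\qquad a(x)=A(x,\Lambda x). \tag{2.1}
$$

The two-scale problem is the case $n=1$, $m=d$, $\Lambda=\varepsilon^{-1}\mathrm{Id}$.

For $t=q+\alpha$ with $q\in\mathbb N_0$ and $0<\alpha\le1$, write $\mathcal C^t=C^{q,\alpha}$. Thus $\mathcal C^1$ means Lipschitz. For a Banach space $Z$ put

$$
\mathcal C_{\rm mix}(Z)=\mathcal C^s\big(\mathbb T^d;\mathcal C^{t_1}(\mathbb T^{m_1};\cdots\mathcal C^{t_n}(\mathbb T^{m_n};Z)\cdots)\big).
$$

**Assumption 2.1.** We have $s>0$ and $t_b>s\,m_b/d$ for $b=1,\dots,n$. The coefficient satisfies $\|A\|_{\mathcal C_{\rm mix}(\mathbb R^{d\times d})}\le a_{\max}$ and $\xi^\top A\xi\ge a_{\min}|\xi|^2$ for all $\xi\in\mathbb R^d$, with $a_{\min}>0$. The source satisfies $\|f\|_{H^{s-1}(\mathbb R^d)}\le1$.

Symmetry of $A$ is not required. Put $\mathbf t=(t_b)$ and $\mathbf m=(m_b)$. Unless stated otherwise, constants $c,C$ depend only on $D,s,\mathbf t,\mathbf m,a_{\min},a_{\max}$. They never depend on $\Lambda$.

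**Lemma 2.2.** *Let $\mathcal B\in\mathcal C_{\rm mix}(Z)$.*

1. *If $Z$ is a unital Banach algebra and $\sup_\theta\|\mathcal B(\theta)^{-1}\|<\infty$, then $\mathcal B^{-1}\in\mathcal C_{\rm mix}(Z)$. Its norm is bounded in terms of this supremum and $\|\mathcal B\|_{\mathcal C_{\rm mix}}$.*
2. *Scalar Fourier multipliers give a decomposition $\mathcal B=\sum_{j\in\mathbb N_0,\,\mathbf k\in\mathbb N_0^n}\mathcal B_{j,\mathbf k}$ with $\sup_\theta\|\mathcal B_{j,\mathbf k}(\theta)\|\le C2^{-sj-\mathbf t\cdot\mathbf k}\|\mathcal B\|_{\mathcal C_{\rm mix}}$. Here $\mathcal B_{j,\mathbf k}$ is a trigonometric polynomial of degree at most $2^j$ in each slow variable and at most $2^{k_b}$ in each variable of group $b$.*
3. *The map $\theta\mapsto a_\theta$, where $a_\theta(x)=A((x,\Lambda x)+\theta)$, has norm at most $C$ in $\mathcal C_{\rm mix}(L^\infty(\mathbb R^d))$.*

*Proof.* Consider first a single group of variables. Assertion 1 follows from
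$\mathcal B(\theta)^{-1}-\mathcal B(\theta')^{-1}=\mathcal B(\theta)^{-1}(\mathcal B(\theta')-\mathcal B(\theta))\mathcal B(\theta')^{-1}$
and the Leibniz rule. Assertion 2 follows from Taylor's formula, since smooth Littlewood–Paley kernels have vanishing moments. A bounded family in $\mathcal C^t(\mathbb T^k;Z)$ defines an element of $\mathcal C^t(\mathbb T^k;\ell^\infty(Z))$, because its Taylor remainders are uniform.

These statements hold for every $Z$, and $\mathcal C^t(\mathbb T^k;Z)$ is a Banach algebra if $Z$ is one. They can therefore be iterated over the groups. For assertion 3, use the family of translates $A((x,\Lambda x)+\cdot)$, $x\in\mathbb R^d$. ∎

### 2.2. A partition of the polytope

**Lemma 2.3.** *There is a countable family of* patches *$Q$. Each patch consists of an integer $1\le I\le d+1$ and of*

- *subspaces $\{0\}=T_0\subset T_1\subset\dots\subset T_I=\mathbb R^d$, with $T_{I-1}\ne\mathbb R^d$;*
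- *open sets $D_0=D,\ D_1,\dots,D_I=\mathbb R^d$;*
- *points $x_1,\dots,x_I$ with $|x_i|\le C$, and radii $1\ge r_1\ge\dots\ge r_I=:r_Q$;*
- *profiles $\phi_i\in C_c^\infty(\{\zeta\in T_{i-1}^\perp:|\zeta|<1\})$.*

*With*

$$
\chi_i(x)=\phi_i\big(P_{T_{i-1}^\perp}(x-x_i)/r_i\big),\qquad O_i=\{x:|P_{T_{i-1}^\perp}(x-x_i)|<3r_i\}, \tag{2.2}
$$

*and $\chi_Q=\chi_1\cdots\chi_I$, the following hold.*

*(a) $D_i+T_i=D_i$ and $D_i\cap O_i=D_{i-1}\cap O_i$.*

*(b) $\|v\|_{L^p(O_i)}\le C_p\,r_i\|\nabla v\|_{L^p(\mathbb R^d)}$ for $v\in W^{1,p}_0(D_{i-1})$ and $2\le p<\infty$.*

*(c) $\sum_Q\chi_Q=1$ almost everywhere in $D$.*

*(d) The* type *$(T_i,D_i,\phi_i)_{i\le I}$ takes finitely many values, and $\sum_Qr_Q^\eta<\infty$ for every $\eta>0$.*

*Proof.* Let $K$ be a finite union of finite intersections of closed half-spaces. Near a point $x$, the set $K$ agrees with its tangent cone at $x$. This cone is obtained by deleting the intersections that do not contain $x$, and then the half-spaces that contain $x$ in their interior.

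Cover $\overline D$ by finitely many balls $B(x_1,r_1)$, $r_1\le1$, such that $\overline D$ agrees on $B(x_1,3r_1)$ with its tangent cone $K_1$ at $x_1$. Let the functions $\chi_1$ form a subordinate partition of unity, and put $T_1=\{0\}$.

Suppose that $K_i$ has been constructed from half-spaces whose boundaries contain $x_i+T_i$. Put $D_i=\operatorname{int}K_i$. If $K_i=\emptyset$, discard the branch, since $\chi_1\cdots\chi_i$ vanishes on $D$. If $K_i=\mathbb R^d$, replace $T_i$ by $\mathbb R^d$, put $I=i$ and stop.

In the remaining case $T_i\ne\mathbb R^d$. Cover the annulus $\{\zeta\in T_i^\perp:1/4\le|\zeta|\le1\}$ by finitely many balls $B(p,\rho_p)\subset T_i^\perp$ centred in it. Choose $\rho_p\le1/2$ so that $K_i$ agrees on $x_i+B(p,3\rho_p)+T_i$ with its tangent cone at $x_i+p$. Take a smooth $\psi$ equal to $1$ for $|\zeta|\le1/2$ and to $0$ for $|\zeta|\ge1$, and split

$$
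\psi(\zeta)-\psi(2\zeta)=\sum_p\phi_p((\zeta-p)/\rho_p)
$$

subordinately to the cover. For each $p$ and each integer $q\ge-1$, continue the branch with

$$
x_{i+1}=x_i+2^{-q}r_ip,\qquad r_{i+1}=2^{-q}\rho_pr_i,\qquad T_{i+1}=T_i+\mathbb Rp,\qquad\phi_{i+1}=\phi_p .
$$

Let $K_{i+1}$ be the tangent cone of $K_i$ at $x_{i+1}$. The boundaries of its half-spaces contain $x_{i+1}+T_{i+1}$. By homogeneity, $K_{i+1}$ does not depend on $q$, and (a) holds.

The sum of the functions $\chi_{i+1}$ over $p,q$ telescopes to $1$ on $\operatorname{supp}\chi_i\setminus(x_i+T_i)$. This gives (c). The dimension of $T_i$ increases at each step, so $I\le d+1$. There are finitely many choices apart from the integers $q$, and $r_Q$ is a constant times the product of the factors $2^{-q}$. This gives (d).

For $i=1$, (b) is Friedrichs' inequality. For $1\le i<I$, the set $O_{i+1}$ lies in a cylinder of radius $Cr_{i+1}$ around $x_i+T_i$. The complement of $K_i$ is a nonempty open cone, so it fills a fixed fraction of each cross-section of this cylinder. Since $v$ vanishes there, Poincaré's inequality on the cross-sections gives (b). ∎

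### 2.3. Frequencies of the solution

Fix a patch and put $V_i=T_i\cap T_{i-1}^\perp$. Then $\mathbb R^d=V_1\oplus\dots\oplus V_I$ and $V_I\ne\{0\}$. For $\mathbf k\in\mathbb N_0^n$ let

$$
\Gamma_{\mathbf k}=\{2\pi\Lambda^\top z:\ z=(z_1,\dots,z_n)\in\mathbb Z^m,\ |z_b|_\infty\le2^{k_b}\}.
$$

Fix an integer $\bar\lambda>s$. An *index of level $i$* is a tuple $\nu=(j;l_1,\mathbf k_1;\dots;l_i,\mathbf k_i)$ with $j,l_e\in\mathbb N_0$ and $\mathbf k_e\in\mathbb N_0^n$. It has a frequency set and a weight,

$$
\Sigma^i_\nu=B_{T_i}(2^j)+\sum_{e=1}^i\Big(B_{V_e}(2^{l_e}/r_e)+P_{T_e}\Gamma_{\mathbf k_e}\Big),\qquad
w_\nu=2^{-sj}\prod_{e=1}^i2^{-\bar\lambda l_e-\mathbf t\cdot\mathbf k_e}.
$$

We use the norms $\|v\|_{k,r}=\|(r^{-2}+|\xi|^2)^{k/2}\hat v\|_{L^2}$ on $H^k(\mathbb R^d)$.

**Proposition 2.4.** *Under Assumption 2.1 there is $\mu\in(0,1)$ such that, for every $\Lambda$ and every patch $Q$,*

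$$
\|\chi_Qu\|_{H^1}\le Cr_Q^{\mu}. \tag{2.3}
$$

*Moreover, with $\nu$ running over the indices of level $I$,*

$$
\chi_Qu=\sum_\nu v_\nu,\qquad\operatorname{supp}\hat v_\nu\subset\Sigma^I_\nu,\qquad\|v_\nu\|_{1,r_Q}\le Cw_\nu. \tag{2.4}
$$

*Proof.* A *cutoff of level $i$* is a product $\chi=\chi_1\cdots\chi_i$ as in (2.2), with arbitrary profiles in $C_c^\infty(\{|\zeta|<3\})$. Constants may depend on the profiles. Only finitely many profiles will be used for each type. By Lemma 2.3(a),(b), multiplication by $\chi_i$ maps $W^{1,p}_0(D_{i-1})$ into $W^{1,p}_0(D_i)$, and

$$
\|\nabla(\chi_iv)\|_{L^p}+r_i^{-1}\|\chi_iv\|_{L^p}\le C\|\nabla v\|_{L^p}. \tag{2.5}
$$

Meyers' estimate on Lipschitz domains [15, 8] states that $\|u\|_{W^{1,p}_0(D)}\le C\|f\|_{W^{-1,p}(D)}$ for $2\le p\le p_0$. Here $p_0>2$ and $C$ depend only on $D$ and the ellipticity bounds. Choose $p\in(2,p_0]$ with $H^{s-1}\subset W^{-1,p}$. We have $|\operatorname{supp}\chi_Q|\le Cr_Q$, so (2.5) and Hölder's inequality give (2.3) with $\mu=1/2-1/p$.

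To prove (2.4) we use induction on the level $i$.

*Step 1: classes of functions.* Let $r=r_i$, let $Z^k$ be $H^k(\mathbb R^d)$ with the norm $\|\cdot\|_{k,r}$, and let $\mathcal H=H^1_0(D_i)\subset Z^1$. Let $Z$ be one of these spaces. For $1\le\lambda\le\bar\lambda$, we write $v\in\mathcal X_\lambda(Z)$ if $v=\sum_\nu v_\nu$ over indices of level $i$, with

$$
\operatorname{supp}\hat v_\nu\subset\Sigma^i_\nu+T_i^\perp,\qquad\|v_\nu\|_Z\le C\,2^{(\bar\lambda-\lambda)l_i}w_\nu .
$$

We write $v\in\mathcal X_0(Z)$ if $v=\sum_\nu v_\nu$ over indices of level $i-1$, with spectra in $\Sigma^{i-1}_\nu+T_{i-1}^\perp$ and $\|v_\nu\|_Z\le Cw_\nu$. The claim is that

$$
\chi u\in\mathcal X_{\bar\lambda}(\mathcal H)\quad\text{for every cutoff $\chi$ of level $i$.} \tag{2.6}
$$

For $i=I$ this gives (2.4).

We record two rules for indices. Let $\nu\oplus\nu'$ be the entrywise maximum plus one. Summing geometric series in each entry gives

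$$
\Sigma^i_\nu+\Sigma^i_{\nu'}\subset\Sigma^i_{\nu\oplus\nu'},\qquad\sum_{\nu\oplus\nu'=\nu''}w_\nu w_{\nu'}\le Cw_{\nu''}. \tag{2.7}
$$

The same holds for the weights $2^{(\bar\lambda-\lambda)l_i}w_\nu$ with $\lambda\ge1$. Next, let $\nu^-$ be obtained from $\nu$ by deleting $l_i,\mathbf k_i$ and, if $i>1$, replacing $\mathbf k_{i-1}$ by $\mathbf k_{i-1}\oplus\mathbf k_i$. Then

$$
P_{T_{i-1}}\Sigma^i_\nu\subset\Sigma^{i-1}_{\nu^-},\qquad\sum_{\nu^-=\nu',\ l_i=l}w_\nu\le C2^{-\bar\lambda l}w_{\nu'}. \tag{2.8}
$$

*Step 2: banded operators.* Call an operator $Z\to Z'$ *banded* if it is a sum $\sum_\nu\mathcal B_\nu$ over indices of level $i$ with two properties. First, $\|\mathcal B_\nu\|\le Cw_\nu$. Second, for every closed $E\subset T_i$, the operator $\mathcal B_\nu$ maps functions with spectrum in $E+T_i^\perp$ to functions with spectrum in $E+\Sigma^i_\nu+T_i^\perp$.

By (2.7), a banded operator maps $\mathcal X_\lambda(Z)$ into $\mathcal X_\lambda(Z')$ for $\lambda\ge1$. Taking $E=\Sigma^{i-1}_{\nu'}+V_i$ and using (2.8) as well gives the same for $\lambda=0$.

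Multiplication by a factor $\chi_e$, $e\le i$, is banded on $Z^k$ for $|k|\le1$. To see this, split its profile into Littlewood–Paley pieces. The $l$-th piece has $W^{1,\infty}$ norm at most $C2^{-(d+1)\bar\lambda l}$. Since $r\le r_e$, this also bounds the multiplier norm of the rescaled piece on $Z^0$, on $Z^1$ and, by duality, on $Z^{-1}$. The rescaled piece has spectrum in

$$
B_{T_{e-1}^\perp}(2^l/r_e)\subset\sum_{e'=e}^iB_{V_{e'}}(2^l/r_{e'})+T_i^\perp .
$$

Consequently multiplication by $\chi$ or by $r\nabla\chi$ preserves all the classes $\mathcal X_\lambda(Z^k)$, $|k|\le1$.

Now define $\mathcal S(\theta):Z^{-1}\to\mathcal H$ by $\mathcal S(\theta)g=v$, where

$$
\int a_\theta\nabla v\cdot\nabla\bar\varphi+r^{-2}v\bar\varphi=\langle g,\varphi\rangle\qquad\text{for all }\varphi\in\mathcal H.
$$

The form is bounded and coercive uniformly in $r,\theta,\Lambda$. By parts 1 and 3 of Lemma 2.2, $\mathcal S$ has $\mathcal C_{\rm mix}$ norm at most $C$.

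Let $\mathcal B(\theta)$ be either $\mathcal S(\theta)$ or multiplication by $a_\theta$ on $Z^0$. Put $\tau_hv=v(\cdot+h)$. Since $D_i+T_i=D_i$,

$$
\tau_h\mathcal B(\theta)\tau_{-h}=\mathcal B(\theta+(h,\Lambda h))\qquad(h\in T_i).
$$

Let $\hat{\mathcal B}$ be the Fourier coefficient of $\mathcal B$ at $(z_0,z)\in\mathbb Z^d\times\mathbb Z^m$, and put $\xi=2\pi(z_0+\Lambda^\top z)$. Then $\tau_h\hat{\mathcal B}\tau_{-h}=\exp(\mathrm i\xi\cdot h)\hat{\mathcal B}$. Hence $\exp(-\mathrm i\xi\cdot x)\hat{\mathcal B}$ commutes with translations along $T_i$, and so with convolutions along $T_i$. It follows that $\hat{\mathcal B}$ maps spectra in $E+T_i^\perp$ to spectra in $E+P_{T_i}\xi+T_i^\perp$.

Apply Lemma 2.2(2) at $\theta=0$. Give $\mathcal B_{j,\mathbf k}(0)$ the index with first entry $j+C$, with $\mathbf k_i=\mathbf k$, and with zeros elsewhere. This shows that $\mathcal S(0)$ and multiplication by $a$ are banded.

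*Step 3: gain of one order.* We show that

$$
v\in\mathcal X_\lambda(Z^k),\ \ 0\le\lambda<\bar\lambda\quad\Longrightarrow\quad r^{-1}v\in\mathcal X_{\lambda+1}(Z^{k-1}). \tag{2.9}
$$

Let $\Pi_q$, $q\ge1$, be the Fourier projection onto $2^{q-1}<r|P_{V_i}\xi|\le2^q$, and let $\Pi_0$ project onto $r|P_{V_i}\xi|\le1$. Both $r^{-1}\Pi_q$ and $r^{-1}\sum_{q'\ge q}\Pi_{q'}$ have norm at most $2^{1-q}$ from $Z^k$ to $Z^{k-1}$.

If $\lambda=0$, it suffices to give $r^{-1}\Pi_qv_\nu$ the index $(\nu;q,0)$. If $\lambda\ge1$, let $r^{-1}\sum_{q\ge l_i}\Pi_qv_\nu$ keep the index $\nu$, and give $r^{-1}\Pi_qv_\nu$ with $q<l_i$ the index $(\nu^-;q,0)$. By (2.8) the spectral conditions hold. The terms moved to $(\nu';q,0)$ have total norm at most

$$
C2^{-q}\sum_{l>q}2^{-\lambda l}w_{\nu'}\le C2^{-(\lambda+1)q}w_{\nu'}.
$$

This proves (2.9).

*Step 4: the equation.* Every cutoff of level $i$ satisfies $\chi u\in\mathcal X_0(\mathcal H)$. For $i=1$ there is no spectral condition to check. For $i>1$, multiply the decomposition (2.6) of level $i-1$ by $\chi_i$. This function is constant along $T_{i-1}$, so the spectral conditions persist, and (2.5) bounds the norms.

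Suppose that $\chi u\in\mathcal X_\lambda(\mathcal H)$ for all cutoffs of level $i$ and some $\lambda<\bar\lambda$. Given $\chi$, choose a cutoff $\chi^+$ equal to one near $\operatorname{supp}\chi$, and put $u^+=\chi^+u$. For $\varphi\in\mathcal H$ we have $\chi\varphi\in H^1_0(D)$, by Lemma 2.3(a). Testing (2.1) with $\chi\varphi$ gives

$$
\chi u=\mathcal S(0)\Big[\chi f+r^{-2}\chi u^+-\nabla\cdot(u^+a\nabla\chi)-a\nabla u^+\cdot\nabla\chi\Big].
$$

Each term in the bracket lies in $\mathcal X_{\lambda+1}(Z^{-1})$.

- For the first, a dyadic frequency decomposition gives $f\in\mathcal X_{\bar\lambda}(Z^{-1})$, because $r\le1$.
- For the second and third, (2.9) gives $r^{-1}u^+\in\mathcal X_{\lambda+1}(Z^0)$. Multiply by $\chi$ or by $a\,r\nabla\chi$. Then apply $r^{-1}$ or the divergence, which are bounded from $Z^0$ to $Z^{-1}$.
- For the fourth, apply (2.9) to $a\nabla u^+\cdot r\nabla\chi\in\mathcal X_\lambda(Z^0)$.

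Since $\mathcal S(0)$ is banded, $\chi u\in\mathcal X_{\lambda+1}(\mathcal H)$. After $\bar\lambda$ repetitions we obtain (2.6). ∎

## 3. Deep ReLU neural networks

Let $\sigma(x)=\max\{x,0\}$. A network of depth $L$ is a map $W_L\circ\sigma\circ\dots\circ\sigma\circ W_1$ with affine maps $W_l$. Its size is the total number of nonzero matrix and bias entries. As in [11], the magnitude of these entries is not restricted.

We use the usual calculus of networks [18]. Under composition, sizes and depths add, up to a factor independent of the number of networks composed. A number can be carried along at cost $O(1)$ per layer. If scalar networks with sizes $M_k$ and depths $L_k$ have a common input, their sum has depth $O(\max L_k)$ and size $O(\sum M_k+\max L_k)$. For this, each output is added to one running sum when it becomes available.

On a *finite* set of inputs, the following operations are available.

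- **(P1)** A step function of one variable with $P$ pieces is computed exactly with depth $2$ and size $O(P)$. Replace the jumps by sufficiently steep ramps.
- **(P2)** The product of $\beta\in\{0,1\}$ and a real $t$ is computed exactly with size $O(1)$. It equals $\sigma(t-R(1-\beta))-\sigma(-t-R(1-\beta))$ when $|t|\le R$.
- **(P3)** For numbers of modulus at most $2^B$, the floor $\lfloor t\rfloor$ and the fractional part $\{t\}$ are computed exactly, and products up to an error $2^{-B}$, with size and depth $O(B)$. Extract binary digits one at a time by (P1), and use (P2).

For $L\in\mathbb N$ and $S\ge1$ define

$$
F_L(S)=\sqrt S+\frac{S}{L\log(2+S/L^2)} .
$$

Then $F_L(S)=\sqrt S\,\varphi(S/L^2)$ with $\varphi(x)=1+\sqrt x/\log(2+x)$. Since $\varphi$ is comparable to an increasing, doubling function,

$$
F_L(S')\le C(C')\,(S'/S)^{1/2}F_L(S)\qquad\text{whenever }S'\le C'S. \tag{3.1}
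$$

**Lemma 3.1.** *Let $c_1,\dots,c_N\in\mathbb Z$, $S\ge\sum_k\log_2(2+|c_k|)$ and $B\ge\log_2(2S)+\max_k\log_2(2+|c_k|)$. For every $L\in\mathbb N$, the map $k\mapsto c_k$ is computed by a network of depth $O(\min\{L,\sqrt S\}+B)$ and size $O(F_L(S)+B)$.*

*Proof.* Treating positive and negative parts separately, we may assume $c_k\ge0$. Write each $c_k$ in binary, followed by the separator $2$. Concatenation gives a ternary string of length $O(S)$. Put

$$
L'=\min\{L,\lceil\sqrt S\rceil\},\qquad x=S/L'^2\ge\tfrac14,\qquad b=\lceil\tfrac14\log_3(2+x)\rceil .
$$

Cut the string into segments of length $bL'$. The entries that start in the same segment form a block, which we store as one terminating ternary fraction. By (P1), a network of size $O(1+S/(bL'))$ maps $k$ to its block and to the number $e$ of separators preceding $c_k$ in that block.

Repeat the following $L'$ times. Read the leading $b$ digits and the number $e'$ of separators among them. If $e'<e$, delete these digits and replace $e$ by $e-e'$. Otherwise change nothing. By (P1) and (P2), one round has depth $O(1)$ and size $O(3^b)$.

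Only digits preceding $c_k$ are deleted, and there are fewer than $bL'$ of them. So the process has stalled by the last round, and at most $b$ digits then precede $c_k$. A further $O(B)$ single-digit rounds delete them and accumulate $c_k$.

Both $S/(bL')$ and $L'3^b$ are $O(L'x/\log(2+x))=O(F_L(S))$, which proves the size bound. ∎

Let $I_h$ be nodal interpolation on the Kuhn triangulation with nodes $h\mathbb Z^d$. This triangulation is cut out by the hyperplanes $x_\alpha\in h\mathbb Z$ and $x_\alpha-x_{\alpha'}\in h\mathbb Z$, so the triangulations with dyadic $h$ are nested. The hat function at a node $z$ is $\psi((x-z)/h)$, where

$$
\psi(\zeta)=\sigma\big(1-\max\{0,\zeta_1,\dots,\zeta_d\}+\min\{0,\zeta_1,\dots,\zeta_d\}\big).
$$

Finite element functions are ReLU networks [9]. We need a version whose cost is that of computing one nodal value.

**Lemma 3.2.** *Let $h=2^{-k}$ with $0\le k\le B$, $B\ge1$, and let $\tau>0$. Let $v:h\mathbb Z^d\cap[0,1]^d\to\tau\mathbb Z$ satisfy $|v|\le2^B\tau$. If $v$ is computed by a network of depth $L$ and size $M$, then $I_hv$ agrees on $[0,1]^d$ with a network of depth $O(L+B)$ and size $O(M+L+B)$.*

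*Proof.* We may assume $v\ge0$. Split the nodes into the $4^d$ classes $\mathcal Z=h(c+4\mathbb Z^d)$, $c\in\{0,1,2,3\}^d$. If $|x-z|_\infty\le h$ for some $z\in\mathcal Z$, then

$$
z_\alpha=hc_\alpha+4h\lfloor(x_\alpha/h-c_\alpha+2)/4\rfloor .
$$

The argument of the floor has distance at least $1/4$ from the integers. Digit extraction with ramps is therefore exact for all such $x$. It gives a network $\rho$ of size $O(B)$ with $\rho(x)=z$.

On $[0,1]^d$, the function $\operatorname{dist}_\infty(x,\mathcal Z)$ is computed exactly with size $O(B)$, by iterating the tent map in each coordinate. The sum of the hat functions of the class is

$$
\psi_{\mathcal Z}(x)=\min\big\{\psi((x-\rho(x))/h),\ \sigma(1-\operatorname{dist}_\infty(x,\mathcal Z)/h)\big\}.
$$

Apply the given network to $\rho(x)$, divide by $\tau$, and extract the binary digits $\beta_e(x)$. Wherever $\psi_{\mathcal Z}(x)>0$, these are the digits of $v(z)/\tau$. Hence, for all $x\in[0,1]^d$,

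$$
\tau\sum_e2^e\,\sigma\big(\min\{\beta_e(x),\psi_{\mathcal Z}(x)\}\big)=\sum_{z\in\mathcal Z\cap[0,1]^d}v(z)\,\psi((x-z)/h).
$$

Summing over the classes gives $I_hv$. ∎

## 4. DNN expression rates for multiscale elliptic equations

We need two facts about frequencies. The first is a form of the counting argument in [16, Section 3].

**Lemma 4.1.** *Let $\Omega\in\mathbb R^{\bar m\times d}$, $K\ge1$ and $J=\bar m\cdot\bar m!\,K^{\bar m}$. The nonzero numbers $|\Omega^\top z|$ with $z\in\mathbb Z^{\bar m}$, $|z|_\infty\le K$, are covered by at most $\bar m$ intervals of the form $[\alpha,J\alpha]$.*

*Proof.* Otherwise a greedy choice gives $z_1,\dots,z_{\bar m+1}$ with $|\Omega^\top z_{k+1}|>J|\Omega^\top z_k|>0$. By Cramer's rule, there is a nontrivial integer relation $\sum c_kz_k=0$ with $|c_k|\le\bar m!K^{\bar m}$. In $\sum c_k\Omega^\top z_k=0$, the last nonzero term is then longer than all the others together. This is impossible. ∎

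**Lemma 4.2.** *Let $g\in L^2(\mathbb R^d)$ have spectrum in $\{|\xi_\alpha|\le R_\alpha,\ 1\le\alpha\le d\}$, in some orthonormal coordinates. With $R=\operatorname{diag}(R_\alpha)$, put*

$$
g^*(x)=\det R\int|g(x')|\,(1+|R(x-x')|)^{-d-1}dx'.
$$

*Then $|\partial^\beta g|\le C_\beta\prod_\alpha R_\alpha^{\beta_\alpha}\,g^*$ for each multi-index $\beta$, and*

$$
\|g^*\|_{L^2}+(\det R)^{-1/2}\|g^*\|_{L^\infty}\le C\|g\|_{L^2},\qquad g^*(x')\le(1+|R(x-x')|)^{d+1}g^*(x).
$$

*If all $R_\alpha=\kappa$ and $h\kappa\le1$, then $\|\nabla(g-I_hg)\|_{L^2}+\kappa\|g-I_hg\|_{L^2}\le Ch\kappa^2\|g\|_{L^2}$.*

*Proof.* The function $g$ is reproduced by convolution with a Schwartz kernel scaled by $R$. This gives the derivative bound. The bounds on $g^*$ follow from Young's inequality and the triangle inequality. For the last assertion, use the interpolation estimate on each simplex. There $|\nabla^2g|\le C\kappa^2g^*$, and the values of $g^*$ are comparable. ∎

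**Theorem 4.3.** *Let Assumption 2.1 hold. There is a constant $C$ with the following property. Let $0<\varepsilon,\delta\le1/2$ and $L\in\mathbb N$, and let $\Lambda$ be any matrix whose entries have modulus at most $1/\varepsilon$. Then there is a ReLU network $\Phi$ with $\Phi|_D\in H^1_0(D)$ such that the solution of (2.1) satisfies*

$$
\|u-\Phi\|_{H^1(D)}\le\delta,
$$

*and*

$$
\operatorname{depth}(\Phi)\le C\big(L+|\log\delta|+|\log\varepsilon|\big),
$$

$$
\operatorname{size}(\Phi)\le C\Big(\delta^{-d/(2s)}+\frac{\delta^{-d/s}}{L\log(2+\delta^{-d/s}/L^2)}+|\log\varepsilon|\Big).
$$

*In particular, $L=\lceil\delta^{-d/(2s)}\rceil$ gives $\operatorname{size}(\Phi)\le C(\delta^{-d/(2s)}+|\log\varepsilon|)$.*

*Proof.* By (3.1) it suffices to reach the error $C\delta$. Since $\delta\le1/2$, constant factors can be absorbed into bounds of the form $\delta^{-C}$.

*Step 1: truncation.* By (2.3) and Lemma 2.3, $u=\sum_Q\chi_Qu$ in $H^1$. Put

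$$
N_\nu=\prod_{e=1}^I2^{dl_e+\mathbf m\cdot\mathbf k_e},\qquad\gamma=\min\{\bar\lambda/d,\ t_1/m_1,\dots,t_n/m_n\}>s/d .
$$

Then $\|v_\nu\|_{1,r_Q}\le C2^{-sj}N_\nu^{-\gamma}$ in (2.4).

We may assume that $\hat v_\nu=0$ on $\{|\xi|\le2^{j-1}\}$ whenever $j\ge1$. Indeed, for each $j'<j$, move the part of $v_\nu$ with $2^{j'-1}<|\xi|\le2^{j'}$ (with $|\xi|\le1$ if $j'=0$) to the index $(j';0,\dots,0)$. The parts moved there have total norm at most $C2^{-sj'}$.

Fix $\gamma'\in(s/d,\gamma)$ and set

$$
\beta=\frac ds-\frac1{\gamma'}>0,\qquad\vartheta=\min\Big\{1,\frac1s,\frac\beta2\Big\},\qquad\eta=\frac{\vartheta\mu}4,\qquad\delta_Q=\delta\,r_Q^{\eta s/d}.
$$

Keep the patches with $r_Q^{\mu/2}\ge\delta$. By (2.3), the others contribute at most $C\delta\sum_Q r_Q^{\mu/2}\le C\delta$. In a kept patch, keep the indices with

$$
N_\nu^{\gamma'}\le X,\qquad\text{where }X:=2^{-sj}/\delta_Q .
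$$

Summing first over $j$, the other indices contribute at most $C\delta_Q\sum_{(l_e,\mathbf k_e)_e}N_\nu^{\gamma'-\gamma}\le C\delta_Q$. Moreover $\sum_Q\delta_Q\le C\delta$. For kept terms, the numbers $X$, $N_\nu$, $2^j$ and $1/r_Q$ all lie in $[1,\delta^{-C}]$.

*Step 2: degrees of freedom of a kept term.* Choose orthonormal coordinates $x^\alpha$ adapted to $V_1\oplus\dots\oplus V_I$. If axis $\alpha$ lies in $V_e$, put

$$
r_{(\alpha)}=r_e,\qquad R_\alpha=2^j+2^{l_e}/r_e .
$$

Let $\Box_Q$ be the box on which $|x^\alpha-x_e^\alpha|\le3r_e$ for all such $\alpha$ and $e$. Define

$$
\Omega x=(\Lambda P_{T_1}x,\dots,\Lambda P_{T_I}x)\in\mathbb R^{\bar m},\qquad\bar m=Im .
$$

The matrix $\Omega$ depends only on $\Lambda$ and on the type of $Q$. By the definition of $\Sigma^I_\nu$,

$$
\Sigma^I_\nu\subset\{\xi:|\xi_\alpha|\le R_\alpha\}+2\pi\Omega^\top\mathcal K,\qquad\mathcal K=\{z\in\mathbb Z^{\bar m}:|z_\iota|\le K_\iota\}, \tag{4.1}
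$$

where $K_\iota\ge1$ and $\prod_\iota K_\iota=\prod_e2^{\mathbf m\cdot\mathbf k_e}$. At least one $r_{(\alpha)}$ equals $r_Q$, so

$$
\mathcal N:=\prod_\alpha r_{(\alpha)}R_\alpha\prod_\iota K_\iota\le N_\nu\prod_\alpha(1+2^jr_{(\alpha)})\le CX^{1/\gamma'}2^{jd}(2^{-j}+r_Q).
$$

We have $2^{jd}=(X\delta_Q)^{-d/s}$. Both $2^{-j}\le(X\delta_Q)^\vartheta$ and $r_Q$ are at most $X^{\beta/2}r_Q^{2\eta}$. Therefore

$$
\mathcal N\le C\,\delta^{-d/s}X^{-\beta/2}r_Q^{\eta}. \tag{4.2}
$$

*Step 3: atoms and groups.* Split each kept $v_\nu$ according to the frequency shells $\kappa/2<(r_Q^{-2}+|\xi|^2)^{1/2}\le\kappa$, where $\kappa$ is a power of two. We call the nonzero pieces $g$ *atoms*. By Step 1,

$$
\kappa\ge\max\{1/r_Q,\,2^{j-1}\},\qquad R_\alpha\le3N_\nu\kappa,\qquad\kappa\|g\|_{L^2}\le CX\delta_Q. \tag{4.3}
$$

Since $\max_\alpha R_\alpha\ge1/r_Q$, (4.1) leaves two possibilities. Either $\kappa\le C\max_\alpha R_\alpha$, or $\kappa$ is comparable to $|\Omega^\top z|$ for some $z\in\mathcal K$. By (4.3) and Lemma 4.1, each $v_\nu$ thus has at most $C\log(2X)$ atoms.

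For given $Q$ and $j$ there are at most $C(1+\log X)^C$ kept indices. As $j$ varies, $X\ge1$ runs through a geometric sequence. With Lemma 2.3(d), this gives

$$
\sum_{\text{atoms}}(r_Q/X)^{\eta'}\le C_{\eta'}\qquad\text{for every }\eta'>0. \tag{4.4}
$$

In particular, the number of atoms is $O(\delta^{-\eta'})$ for every $\eta'>0$.

Now apply Lemma 4.1 once for each type, with $K=\delta^{-C}$. It divides all the atoms into at most $C$ *groups*. The atoms of a group share the matrix $\Omega$ and a dyadic number $H\le1$ such that

$$
1\le H\kappa\le\delta^{-C},\qquad1/H\le\delta^{-C}/\varepsilon. \tag{4.5}
$$

One can take for $1/H$ the smallest $\kappa$ in the group.

*Step 4: discretization of an atom.* Let $h$ be the largest power of two not exceeding $(3d\,\kappa N_\nu X^2)^{-1}$. Then $hR_\alpha\le1$ and $\sqrt d\,h\le r_Q/3$. By Lemma 4.2 and (4.3),

$$
\|g-I_hg\|_{1,r_Q}\le C\delta_Q/X. \tag{4.6}
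$$

Assign each frequency of $g$ to one $z\in\mathcal K$ in (4.1). This gives

$$
g(x)=G(x,\Omega x),\qquad G(x,y)=\sum_{z\in\mathcal K}g_z(x)\exp(2\pi\mathrm i\,z\cdot y),
$$

where each $g_z$ has spectrum in $\{|\xi_\alpha|\le R_\alpha\}$ and $\sum_z\|g_z\|_{L^2}^2=\|g\|^2_{L^2}$. Put

$$
W=\sum_zg_z^*,\qquad\omega=N_\nu^{1/2}X\delta_Q/\kappa,\qquad\overline W=\omega\,|\Box_Q|^{-1/2}.
$$

Then $\|W\|_{L^2}\le C\omega$.

Let $\rho=X^{\beta/(8(d+\bar m))}$, and fix an integer $p\le C$ with $\rho^p\ge X^{4+3/(2\gamma')}$. Divide $\Box_Q\times[0,1]^{\bar m}$ into congruent cells, cutting axis $\alpha$ into $\lceil6\rho\,r_{(\alpha)}R_\alpha\rceil$ parts and axis $\iota$ into $\lceil\rho K_\iota\rceil$ parts. There are at most $CX^{\beta/8}\mathcal N$ cells.

Rescale a cell to the unit cube. By Lemma 4.2, the derivatives of $\operatorname{Re}G$ of order $k\le p$ are then bounded by $C\rho^{-k}W(x)$, where $(x,y)$ is any point of the cell. Take the Taylor polynomial of $\operatorname{Re}G$ of degree $p-1$ at a corner, and round its coefficients to integer multiples of $\tau=\rho^{-p}\overline W$. The resulting piecewise polynomial $\widetilde G$ satisfies

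$$
|\operatorname{Re}G(x,y)-\widetilde G(x,y)|\le C\rho^{-p}\big(W(x)+\overline W\big). \tag{4.7}
$$

The integer coefficients form at most $C$ tables, one for each monomial, indexed by the cells. By the $L^\infty$ bound of Lemma 4.2, their moduli are at most $\delta^{-C}$. By the Cauchy–Schwarz inequality, the mean of $W$ over $\Box_Q$ is at most $C\overline W$. So the mean modulus of the entries of a table is at most $C\rho^p$. By concavity of the logarithm and (4.2), Lemma 3.1 applies to each table with

$$
S_g\le C\,\delta^{-d/s}X^{-\beta/4}r_Q^\eta,\qquad B\le C|\log\delta|. \tag{4.8}
$$

For $x\in h\mathbb Z^d$, put $\tilde g(x)=\widetilde G(x,\{\Omega x\})$ if $x\in\Box_Q$, and $\tilde g(x)=0$ otherwise. By (4.5), both $\tau$ and $|\tilde g|$ are at most $\delta^{-C}H$.

Fix a $C^1$ piecewise cubic $\Theta$ equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$. Define

$$
\zeta_Q(x)=\prod_{e=1}^I\Theta\big(|P_{T_{e-1}^\perp}(x-x_e)|^2/r_e^2\big).
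$$

Then $\zeta_Q\chi_Q=\chi_Q$ and $|\nabla^k\zeta_Q|\le Cr_Q^{-k}$ for $k\le2$. The $r_Q/2$-neighbourhood of $\operatorname{supp}\zeta_Q$ lies in $\bigcap_eO_e$. This intersection lies in $\Box_Q$ and, by Lemma 2.3(a), in $D$.

The values of $W$ on a simplex of the $h$-mesh are comparable. Thus (4.7) and the inverse inequality give

$$
\|\zeta_QI_h(\operatorname{Re}g-\tilde g)\|_{H^1}\le Ch^{-1}\rho^{-p}\omega\le CN_\nu^{3/2}X^3\rho^{-p}\delta_Q\le C\delta_Q/X .
$$

Combining this with (4.6), (4.4) and Step 1, we obtain

$$
\Big\|u-\sum_{\text{atoms}}\zeta_QI_h\tilde g\Big\|_{H^1}\le C\delta. \tag{4.9}
$$

*Step 5: the network.* There are at most $C$ groups, so it suffices to treat the part $U$ of the sum in (4.9) that belongs to one group.

Let $h_*$ be the largest power of two not exceeding $\delta^{C_*}H$. If the constant $C_*$ is large, then $h_*\le h$ for all atoms of the group. We have $|\nabla I_h\tilde g|\le\delta^{-C}$, and $I_h\tilde g$ is affine on each simplex of the $h_*$-mesh. Hence $|\nabla^2U|\le\delta^{-C}$ on each such simplex, with $C$ independent of $C_*$. Increasing $C_*$, we get $\|U-I_{h_*}U\|_{H^1}\le\delta$.

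We now compute $U(x)$ at the finitely many nodes $x\in h_*\mathbb Z^d\cap[0,1]^d$. First compute

$$
\bar x=H\lfloor x/H\rfloor,\qquad\bar y=\{\Omega\bar x\}.
$$

By (P3) and (4.5), this takes size and depth $O(|\log\varepsilon|+|\log\delta|)$. It is done once for the whole group.

Then process the atoms in parallel. The corners of the $h$-cube containing $x$ are

$$
x'=\bar x+hk,\qquad k\in\lfloor(x-\bar x)/h\rfloor+\{0,1\}^d,\qquad|k|\le\delta^{-C}.
$$

Let $\{h\Omega\}$ be the entrywise fractional part of $h\Omega$, which is a fixed matrix. Since $k$ is an integer vector,

$$
\{\Omega x'\}=\big\{\bar y+\{h\Omega\}k\big\}.
$$

The argument on the right has modulus at most $\delta^{-C}$. So the phases, the cell number and the coordinates within the cell are all computed exactly at cost $O(|\log\delta|)$, independently of $\varepsilon$. Lemma 3.1 supplies the polynomial coefficients. Corners outside $\Box_Q$ are switched off by (P1) and (P2).

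Apart from the constant factor $\tau\le\delta^{-C}H$, evaluating

$$
\zeta_Q(x)\sum_{x'}\tilde g(x')\,\psi((x-x')/h)
$$

now takes a bounded number of comparisons and products of numbers of modulus at most $\delta^{-C}$. By (P3), a cost $O(|\log\delta|)$ per atom makes the total error in $U(x)$ smaller than $\delta h_*/2$.

Round the result to the nearest multiple $\widetilde U(x)$ of $\delta h_*$. Then $|\widetilde U-U|\le\delta h_*$ at the nodes, so $\|I_{h_*}(\widetilde U-U)\|_{H^1(D)}\le C\delta$. Also $\widetilde U(x)=0$ whenever $U(x)=0$. Since $\sqrt d\,h_*\le r_Q/3$, it follows that $I_{h_*}\widetilde U$ has compact support in $D$.

The network computing $\widetilde U$ has depth

$$
O\big(\min\{L,\delta^{-d/(2s)}\}+|\log\delta|+|\log\varepsilon|\big).
$$

By (3.1), (4.8) and (4.4), its size is at most

$$
\begin{aligned}
&C\big(|\log\varepsilon|+\delta^{-d/(2s)}\big)+C\sum_{\text{atoms}}\big(F_L(S_g)+|\log\delta|\big)\\
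&\qquad\le C|\log\varepsilon|+CF_L(\delta^{-d/s})\Big(1+\sum_{\text{atoms}}X^{-\beta/8}r_Q^{\eta/2}\Big)\le C\big(|\log\varepsilon|+F_L(\delta^{-d/s})\big).
\end{aligned}
$$

Lemma 3.2, with $B=C(|\log\varepsilon|+|\log\delta|)$, realizes $I_{h_*}\widetilde U$ within the same bounds. The sum over the groups is the required network $\Phi$. ∎

**Remark 4.4 (two scales).** Let $A$ be uniformly elliptic and Lipschitz on $\overline D$ with values in $\mathcal C^t(\mathbb T^d)$, $t>1$, and let $f\in L^2(D)$. Whitney's Lipschitz extension uses convex combinations, so it preserves ellipticity. After blending with the identity near $\partial(0,1)^d$ and normalizing $f$, Assumption 2.1 holds with $s=1$. The choices $L=\lceil\delta^{-d/2}\rceil$ and $L=\lceil\log^2\delta\rceil$ give the two bounds stated in Section 1.2.

The conditions of [11, Remark 4.4] include $A\in C^1(\overline D;C^{p-1}_\#)$ with $p-1\ge3/2$, so they are covered. Our hypotheses concern the data. We do not claim that they follow from the regularity of $u_0$ and $u_1$ alone.

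## 5. Conclusion, Generalization and Further Results

Theorem 4.3 shows that accuracy and scale resolution contribute additively to the size of the network. We close by proving that neither contribution can be reduced, and by recording the cases covered beyond two scales.

### 5.1. Lower Bounds

**Theorem 5.1.** *There are $c,\delta_0>0$ such that the following hold for $0<\delta\le\delta_0$.*

1. *Let $a$ be any measurable coefficient with ellipticity bounds $a_{\min},a_{\max}$. Suppose that, for every $f$ with $\|f\|_{H^{s-1}}\le1$, the solution is within $\delta$ in $H^1(D)$ of a network of depth at most $L$ and size at most $M$. Then*
$$M\min\{M,\,L\log(2M)\}\ge c\,\delta^{-d/s}.$$
2. *Let $a(x)=(2+\cos(2\pi x_1/\varepsilon))^{-1}\mathrm{Id}$, $0<\varepsilon\le1/2$. There is a smooth $f$, independent of $\varepsilon$ and with $\|f\|_{H^{s-1}}\le1$, such that every network within $\delta$ of the solution in $H^1(D)$ has size $M\ge c|\log\varepsilon|$.*

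*Proof.* (1) Divide a fixed cube in $D$ into $N\simeq h^{-d}$ subcubes $q_k$ of side $h$. Let $\varphi_k$ be the rescaled copy on $q_k$ of a fixed nonzero function in $C_c^\infty((0,1)^d)$. For $\omega\in\{\pm1\}^N$ put

$$
w_\omega=c_0h^{s+1}\sum_k\omega_k\varphi_k,\qquad f_\omega=-\Delta w_\omega .
$$

For small $c_0$, interpolation between integer orders gives $\|f_\omega\|_{H^{s-1}}\le1$. The corresponding solutions satisfy $\|\nabla u_\omega\|_{L^2}\le Ch^s$. The vector field $b=h\,a^\top\sum_k\nabla\varphi_k$ is bounded. Testing the equation with $\varphi_k$ shows that the mean of $b\cdot\nabla u_\omega$ over $q_k$ is $c_1h^s\omega_k$, with a constant $c_1>0$.

Let $\Phi_\omega$ be the network approximating $u_\omega$. Draw $E$ independent uniform points $x_{k,e}$ in each $q_k$. Let $Y_{k,\omega}$ be the average of $b\cdot\nabla\Phi_\omega$ over these points. Then

$$
\mathbb E\,\frac1N\sum_k|Y_{k,\omega}-c_1h^s\omega_k|^2\le C(\delta^2+h^{2s}/E).
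$$

Take $E$ to be a large constant and $h^s$ comparable to a large constant times $\delta$. The right side is then at most $c_1^2h^{2s}/16$. Average over $\omega$ and apply Markov's inequality. We obtain one choice of points such that, for at least half of all $\omega$, $\operatorname{sign}Y_{k,\omega}=\omega_k$ for all but $N/8$ indices $k$.

Almost surely all $\Phi_\omega$ are affine near the chosen points. So for small $t>0$,

$$
Et\,Y_{k,\omega}=\sum_e\big[\Phi_\omega(x_{k,e}+tb(x_{k,e}))-\Phi_\omega(x_{k,e})\big].
$$

The right side is a network of size $O(M)$ and depth at most $L$, evaluated at a point of $\mathbb R^{2Ed}$ that does not depend on $\omega$. A Hamming ball of radius $N/8$ has at most $2^{3N/5}$ elements. Such networks therefore produce at least $2^{2N/5-1}$ sign patterns on $N$ points.

After unused neurons are removed, these networks have at most $(CM)^{CM}$ architectures. By [6] and [1], a ReLU architecture with $O(M)$ parameters and depth at most $L$ has VC dimension at most $\mathcal V=CM\min\{M,L\log(2M)\}$. If $N>\mathcal V$, Sauer's lemma gives

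$$
2^{2N/5-1}\le(CM)^{CM}(3N/\mathcal V)^{\mathcal V}.
$$

Since $M\log(2M)\le C\mathcal V$, we get $N\le C\mathcal V$ in either case. This is the assertion.

(2) Take $f=-\partial_1\varphi$ with a small nonzero $\varphi\in C_c^\infty(D)$. Put $c_k(x)=\cos(2\pi kx_1/\varepsilon)$ and $q=a\,\partial_1u$, so that $\partial_1u=(2+c_1)q$. Testing with $\varepsilon\varphi\sin(2\pi kx_1/\varepsilon)$ gives $\int q\varphi c_k=O(\varepsilon)$ for $k=1,2$. Hence

$$
\int\varphi c_1\partial_1u=\frac12\int q\varphi+O(\varepsilon)=\frac14\int\varphi\,\partial_1u+O(\varepsilon)\ge\frac14\|f\|^2_{H^{-1}(D)}-C\varepsilon .
$$

In the last step we used $\int\varphi\,\partial_1u=\int a|\nabla u|^2\ge\|a\nabla u\|_{L^2}^2$.

A network $\Phi$ of size $M$ has at most $2^M$ affine pieces on any line, since each nonconstant neuron at most doubles their number. Divide each line parallel to the first axis into periods of length $\varepsilon$. The periods containing a breakpoint have total length at most $2^M\varepsilon$. On every other period $\partial_1\Phi$ is constant, and the integral of $\varphi c_1$ is $O(\varepsilon^2)$. For small $\varepsilon$ this gives

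$$
\Big|\int\varphi c_1\partial_1\Phi\Big|\le C\big((2^M\varepsilon)^{1/2}+\varepsilon\big)\|\partial_1\Phi\|_{L^2(D)} .
$$

Comparing the two estimates yields $2^M\varepsilon\ge c$ when $\delta$ and $\varepsilon$ are small. For the remaining $\varepsilon$ it suffices that $M\ge1$, which holds because $\|u\|_{H^1}$ is bounded below. ∎

Consider the two-scale coefficient in part 2, and let $f$ range over the unit ball of $H^{s-1}$. By Theorems 4.3 and 5.1, the least size that guarantees accuracy $\delta\le\delta_0$ is comparable to

$$
\delta^{-d/(2s)}+|\log\varepsilon|,
$$

uniformly in $\varepsilon$. The dependence on depth is sharp too. Fix $\eta>0$ and limit the depth to $L$, where $C(|\log\delta|+|\log\varepsilon|)\le L\le\delta^{-d/(2s)+\eta}$. The least size is then comparable to $\delta^{-d/s}/(L|\log\delta|)$.

### 5.2. Multiple Scales and Nonperiodic Coefficients

For $a(x)=A(x,x/\varepsilon_1,\dots,x/\varepsilon_n)$, Assumption 2.1 requires mixed smoothness $t_b>s$ in each fast variable. Theorem 4.3 then applies with $\varepsilon=\min_b\varepsilon_b$. The exponent of $\delta$ does not depend on $n$, and the constant does not depend on the ratios of the scales.

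For a quasi-periodic coefficient with $m$ phases, it suffices that $t_1>sm/d$. No arithmetic condition is imposed on the frequencies or on the normals of the faces of $D$.

The theorem is an existence result. As is usual with bit extraction, the weights need high precision and depend discontinuously on the data. The borderline case $t_b=sm_b/d$ is not treated here.
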